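# Ergodicity of Parallel Gibbs Sampling: From the Triangle Inequality to the Splash Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Gonzalez, Low, Gretton and Guestrin that the Splash sampler with vanishing adaptation converges to its target distribution. The proof follows one nonnegative quantity, the mean absolute difference of the density of the chain. By the triangle inequality, a blocked Gibbs update lowers this quantity by at least a weighted distance between the old and new laws. The laws therefore converge. Their limiting density depends on no variable, so the limit is the target. The argument needs no division of time into sweeps, no lower bound on transition probabilities, and no Markov chain convergence theorem. It allows arbitrarily long gaps between updates of a variable, and it treats finite and countably infinite domains alike. It also gives the limits of the Chromatic sampler and of the Synchronous sampler on two-colorable models.

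## 1 INTRODUCTION

Resampling many variables at once can change the limit of a Gibbs sampler. Gonzalez et al. [2011] designed two parallel samplers that avoid this. The **Chromatic** sampler updates one color class of the model at a time. The **Splash** sampler grows several blocks in parallel and draws each block jointly, using the state of the chain to guide the growth during an initial phase. Their main convergence result, Theorem 4.1 of that paper, says that the Splash sampler is ergodic: the law of its state converges to the target.

The difficulty is the schedule. Each variable must be updated infinitely often, but the gaps between its updates may be unbounded. Convergence theorems for a single transition kernel, including the recent direct treatment of Forré [2026], do not cover such schedules. Two established methods do. For finite domains, Geman and Geman [1984] cut time into sweeps, bound the transition probabilities of every sweep from below, and deduce a contraction. Alternatively, Gibbs updates are conditional expectations, so one can use theorems on arbitrary products of projections [Práger, 1960, Amemiya and Ando, 1965, Lan et al., 2019].

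We replace these methods with an inequality about a single update, which we sum over time. The idea comes from distributed averaging. As we recall it, the analysis of gossip protocols by Liu et al. [2011] measures progress by the sum of all pairwise distances between the agents' values, with two agents averaging at each step. Our inequality is a weighted form of that observation for arbitrary partitions. Chazelle [2011] bounds the total motion of finitely many agents under arbitrary bidirectional schedules, and Hendrickx and Tsitsiklis [2013] use related potentials built from sorted values. Our contribution is the resulting proof for Gibbs samplers. The convergence statements themselves are known.

Section 2 contains the whole convergence argument. Sections 3 and 4 verify that the parallel samplers are instances of it, and Section 5 compares it with earlier proofs. The only outside result we use is dominated convergence.

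## 2 THE BLOCKED GIBBS SAMPLER

Let $\Omega$ be finite or countable, and let

$$\pi(x_1,\ldots,x_n)\propto\prod_{A\in\mathcal F}f_A(x_A)$$

be a probability distribution on $\Omega^n$ with strictly positive factors. In its Markov random field (MRF), two variables are adjacent if they occur in a common factor. We write $x_{-B}$ for the coordinates outside $B\subseteq\{1,\ldots,n\}$. As in Section 2 of Gonzalez et al., **ergodic** refers to convergence of the law of the chain to $\pi$. We prove this convergence in the norm $\|\mu-\pi\|_1=\sum_x|\mu(x)-\pi(x)|$, which is twice the total variation distance.

An **update of the block** $B$ keeps $x_{-B}$ and redraws $x_B$ from $\pi(\cdot\mid x_{-B})$. Partition $\Omega^n$ into **cells** according to the value of $x_{-B}$. The update keeps the mass of each cell and spreads it in proportion to $\pi$. It therefore changes a law $\mu$ into the law $\mu'$ given by

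$$\frac{\mu'(x)}{\pi(x)}=\frac{\mu(C)}{\pi(C)}\qquad\text{for }x\text{ in the cell }C.\tag{2.1}$$

In other words, the density $\mu/\pi$ is replaced by its $\pi$-average over each cell.

We measure progress by

$$G(\mu)=\sum_{x,y}\bigl|\mu(x)\pi(y)-\pi(x)\mu(y)\bigr|,\qquad 0\le G(\mu)\le2.$$

This is Gini's mean difference of the density $h=\mu/\pi$, namely $\mathbf E|h(X)-h(Y)|$ for independent $X,Y\sim\pi$.

**Lemma 2.1 (One-Step Decrease).** *Every block update satisfies*

$$G(\mu)-G(\mu')\ \ge\ \sum_x\pi(x)\,|\mu(x)-\mu'(x)|.$$

*Proof.* Put $d(x,y)=\mu(x)\pi(y)-\pi(x)\mu(y)$, and define $d'$ likewise from $\mu'$. For any cells $C,D$, Eq. (2.1) and the triangle inequality give

$$\sum_{C\times D}|d'|=\bigl|\mu(C)\pi(D)-\pi(C)\mu(D)\bigr|=\Bigl|\sum_{C\times D}d\,\Bigr|\le\sum_{C\times D}|d|.$$

So no pair of cells contributes more to $G$ after the update than before. When $C=D$, the new contribution is zero, while the old one is at least

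$$\sum_{x\in C}\Bigl|\sum_{y\in C}d(x,y)\Bigr|=\sum_{x\in C}\pi(C)\,|\mu(x)-\mu'(x)|.$$

Sum over $C$ and use $\pi(C)\ge\pi(x)$. □

**Theorem 2.2 (Arbitrary Block Schedules).** *Fix a starting state $z$ and blocks $B_1,B_2,\ldots$ such that every variable belongs to infinitely many of them. Then the law $\mu_t$ after updating $B_1,\ldots,B_t$ satisfies $\|\mu_t-\pi\|_1\to0$.*

*Proof.* Summing Lemma 2.1 over time gives, for every $x$,

$$\pi(x)\sum_{t\ge1}|\mu_t(x)-\mu_{t-1}(x)|\le2.$$

Hence $h_t=\mu_t/\pi$ converges pointwise to a function $h$. By Eq. (2.1), $h_t$ does not depend on $x_i$ when $i\in B_t$. For each $i$ this happens infinitely often, so $h$ depends on no coordinate and is constant.

Averaging preserves the bounds $0\le h_t\le1/\pi(z)$, so dominated convergence gives $\|\mu_t-h\pi\|_1\to0$. Each $\mu_t$ has mass one, and therefore $h=1$. □

For finite $\Omega$, the last step is just a limit of finite sums. In that case the same lemma also gives a geometric rate per sweep, where a **sweep** is an interval of time whose blocks cover all variables. We record the rate for comparison with the classical proof. It is not used later.

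**Corollary 2.3 (Geometric Rate).** *Let $\Omega$ be finite and let $\varepsilon=\min_x\pi(x)$. If $\{1,\ldots,t\}$ contains $k$ disjoint sweeps, then $\|\mu_t-\pi\|_1\le2(1+\varepsilon^2/2)^{-k}$.*

*Proof.* For a sweep $\{a+1,\ldots,b\}$, put $\ell(x)=\sum_{r=a+1}^b|h_r(x)-h_{r-1}(x)|$. Lemma 2.1 gives

$$\varepsilon^2\sum_x\ell(x)\le G(\mu_a)-G(\mu_b).$$

If $x$ and $y$ differ in one coordinate, then $h_r(x)=h_r(y)$ at some time $r$ in the sweep, so $|h_b(x)-h_b(y)|\le\ell(x)+\ell(y)$. Any two states are joined by a path of such steps that repeats no state. Thus any two values of $h_b$ differ by at most $2\sum_x\ell(x)$, and

$$G(\mu_b)\le2\varepsilon^{-2}\bigl(G(\mu_a)-G(\mu_b)\bigr).$$

Each sweep therefore divides $G$ by at least $1+\varepsilon^2/2$, and no update increases $G$. Finally, $\|\mu-\pi\|_1=\sum_x|\sum_y d(x,y)|\le G(\mu)$. □

## 3 THE CHROMATIC SAMPLER

Let $\kappa_1,\ldots,\kappa_k$ be the classes of a proper coloring of the MRF. The Chromatic sampler cycles through the classes and redraws the variables of the current class independently, each from its conditional distribution.

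**Corollary 3.1 (Chromatic Ergodicity).** *The Chromatic sampler converges to $\pi$ from every starting state.*

*Proof.* No factor contains two variables of one class, so these variables are conditionally independent given the other classes. Each step is thus an update of a block $\kappa_j$, and Theorem 2.2 applies. □

### 3.1 Two-Colorable Models

The **Synchronous** sampler redraws all variables independently at once, conditioning each on the previous state. Gonzalez et al. observed in their Theorem 3.2 that with two colors it splits into two Chromatic chains. Their splitting and Theorem 2.2 together identify its limit, which is the invariant distribution of their Theorem 3.3.

**Corollary 3.2 (Synchronous Limit).** *On a two-colored MRF, the Synchronous chain $X^{(t)}$ converges from every starting state to the product of marginals $\pi(x_{\kappa_1})\pi(x_{\kappa_2})$.*

*Proof.* Set $Y^{(0)}=Z^{(0)}=X^{(0)}$. At odd times $t$, copy $X^{(t)}_{\kappa_1}$ into $Y$ and $X^{(t)}_{\kappa_2}$ into $Z$, keeping their other coordinates. At even times, exchange the roles of the colors. Each color of $X^{(t)}$ is drawn given the opposite color of $X^{(t-1)}$, so $Y$ and $Z$ are Chromatic chains. They use disjoint sets of random numbers, so they are independent, and both converge to $\pi$. The state $X^{(t)}$ consists of one color from $Y^{(t)}$ and the other from $Z^{(t)}$. □

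## 4 THE PARALLEL SPLASH SAMPLER

We first show that one round of the Splash sampler is one block update. We then handle the adaptive phase by conditioning.

### 4.1 Splash Generation and Sampling

A round begins by placing $p$ distinct, pairwise non-adjacent **roots**, one in each of the Splashes $\mathcal S_1,\ldots,\mathcal S_p$. The Splashes then grow in parallel, subject to limits on their size and treewidth. A vertex $v$ may join a Splash only if neither $v$ nor any neighbor of $v$ belongs to another Splash. The processor holds a write lock on $v$ and read locks on its neighbors while it makes this test and inserts $v$.

When growth ends, the Splashes are drawn independently, $\mathcal S_j$ from $\pi(\cdot\mid x_{-\mathcal S_j})$. Junction trees make these exact draws efficient. Only the distribution of the draws matters here.

**Proposition 4.1 (A Round Is a Block Update).** *Given the Splashes, the sampling step is an update of the block $B=\mathcal S_1\cup\cdots\cup\mathcal S_p$.*

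*Proof.* Suppose two different Splashes contain vertices $u$ and $v$ that are equal or adjacent. They were not both placed as roots. Roots are placed before growth, and the locks for inserting $u$ and $v$ conflict, so one of the two was already in place when the other was tested. That test would have failed.

The Splashes are therefore disjoint, and no factor meets two of them. With $x_{-B}$ fixed, we have $\pi(x)\propto\prod_j g_j(x_{\mathcal S_j})$, where $g_j$ is the product of the factors meeting $\mathcal S_j$. The sampler draws the $x_{\mathcal S_j}$ independently with probabilities proportional to $g_j$, so their joint law is $\pi(\cdot\mid x_{-B})$. □

### 4.2 Vanishing Adaptation

Let $X^{(t)}$ be the state after round $t$, and let $B_t$ be the union of that round's Splashes. Let $\xi$ denote the scheduler's entire source of randomness, including whatever decides races for locks. Let $\mathcal H_t$ be the $\sigma$-field generated by $\xi$ and the run through round $t$. The sampling step of round $t$ uses fresh random numbers, independent of $\mathcal H_{t-1}$. In this notation, the two requirements on the sampler are as follows.

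1. **Recurring roots.** Almost surely, each variable is chosen as a root in infinitely many rounds.
2. **Vanishing adaptation.** Adaptation ends at a round $\tau$, which may be fixed or an almost surely finite stopping time. Afterwards the scheduler does not consult newly sampled values. That is, $B_{\tau+1},B_{\tau+2},\ldots$ are $\mathcal H_\tau$-measurable.

The second condition expresses the switch from prioritized to random growth in Gonzalez et al., since the size, treewidth and adjacency tests involve only the graph and the Splashes. Up to round $\tau$, any adaptive rule is allowed.

**Theorem 4.2 (Splash Ergodicity; Gonzalez et al., 2011, Theorem 4.1).** *For every initial distribution, the Splash sampler with vanishing adaptation satisfies*

$$\bigl\|\mathbf P(X^{(t)}\in\cdot\,)-\pi\bigr\|_1\longrightarrow0.$$

*Proof.* Condition on $\mathcal H_\tau$. This fixes $\tau$, the state $X^{(\tau)}$ and all later blocks, while the later sampling steps still use fresh random numbers. Each block contains its roots, so almost surely every variable lies in infinitely many of these blocks. Proposition 4.1 and Theorem 2.2 give

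$$\Delta_t:=\bigl\|\mathbf P(X^{(t)}\in\cdot\mid\mathcal H_\tau)-\pi\bigr\|_1\longrightarrow0\qquad\text{almost surely}.$$

Since $\Delta_t\le2$, dominated convergence yields $\|\mathbf P(X^{(t)}\in\cdot\,)-\pi\|_1\le\mathbf E\Delta_t\to0$. □

Two independent fair bits show why the theorem takes this form. Gonzalez et al. also use that model to show that persistent adaptation can fail.

First, the second condition must cover the choice of roots as well as their growth. Start at $(1,1)$, redraw the first bit until a draw gives $1$, do the same for the second bit, and repeat. Both variables are roots infinitely often, but $(0,0)$ is never visited.

Second, recurring roots give convergence of laws but need not give convergence of time averages. If the second bit is redrawn only in rounds $k!$, its running average just before round $(k+1)!$ is within $O(1/k)$ of its $k$-th draw. That average diverges almost surely.

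## 5 COMPARISON WITH EARLIER PROOFS

Gonzalez et al. prove their theorem in an appendix that we did not have access to. We therefore compare with the simplest arguments we know for Theorem 2.2. Each would also need the reduction in Section 4.

**Minorization.** The argument of Geman and Geman [1984], extended to blocks, has five steps:

1. Divide time into sweeps.
2. Choose a uniform lower bound $\delta>0$ on the single-variable conditional probabilities.
3. Order the variables by their last updates within a sweep, to show that every transition probability across the sweep is at least $\delta^n$ whatever its length.
4. Deduce that each sweep contracts the dependence on the starting state.
5. Use the invariance of $\pi$ to identify the limit.

Our proof replaces the first four steps by Lemma 2.1 and a telescoping sum, and reads off the limit from Eq. (2.1). It never estimates a transition probability over several updates.

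Minorization also depends on finiteness. For $\pi(a,b)\propto2^{-a-b}4^{-|a-b|}$ on $\mathbb N^2$, a redrawn coordinate lands at distance $k$ from the other coordinate with probability at most $2^{1-k}$. After any fixed number of single-variable updates from $(a,a)$, the probability of each fixed state thus tends to zero as $a\to\infty$. No lower bound uniform in the starting state exists, yet Theorem 2.2 applies.

**Products of projections.** Eq. (2.1) is an orthogonal projection of the density in $L^2(\pi)$. For finite $\Omega$, convergence then follows from the theorem of Práger [1960]. Its usual proof extracts a limit point by compactness and reaches a contradiction by examining, along a subsequence, the first later projection that moves that point. For countable $\Omega$, one can use the weak convergence theorem of Amemiya and Ando [1965], whose simplified proof in Ginat [2018] takes four lemmas. Lan et al. [2019] prove convergence for products of conditional expectations drawn from a finite family on any purely atomic space.

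Citing one of these results gives a quick derivation, but the cited result then contains the difficulty. Lemma 2.1 shows directly that each sequence $\mu_t(x)$ has summable increments, so no subsequences or compactness are needed.

## 6 CONCLUSION

We have derived the ergodicity of the Splash sampler from one inequality: the movement of the law under a block update is bounded by the decrease in the mean difference of its density. This forces convergence under every fixed schedule. The requirement that every variable recur serves only to identify the limit. The proof covers all discrete models with positive factors. It divides by $\pi(x)$, so it does not extend as written to continuous variables.
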